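\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Power Envelope for Local Departures from\\ Conditional Mean Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strong must a departure from conditional mean independence be before it can be detected, when its location, scale and shape parameters are unknown and the predictors are arbitrary? For Gaussian errors we answer this question, including the leading constant, for every family of departures of bounded Vapnik--Chervonenkis dimension and every predictor configuration. The smallest size at which a given power is attainable is governed by one quantity, a capacity built from pairwise overlaps of the departures. The bounds are non-asymptotic, and an explicit test attains them. We then determine the worst case over predictor configurations. A mean shift on a set of predictor mass $p\to0$ is detectable on every design once its squared signal-to-noise ratio exceeds $(2\kappa+\epsilon)\log(1/p)$, where $\kappa$ is a combinatorial exponent of the class of sets, and no smaller constant suffices. In $\R^d$, $\kappa=\lceil d/2\rceil$ for balls, $d$ for boxes and bands, $d+1$ for rings, and $\lfloor d(d+3)/4\rfloor$ for balls in an unknown metric. The classical boundary $2\log(1/p)$ for balls therefore holds on all designs if and only if $d\le2$.
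\end{abstract}

\section{Introduction}

A scalar outcome $Y$ is mean independent of a predictor $X$ when
\begin{equation}
H_0:\quad \E[Y\mid X]=\mu\quad\text{almost surely, for some constant }\mu.
\label{eq:null}
\end{equation}
Rudkin and Rudkin (2026) propose a multiscale ball test of \eqref{eq:null}, aimed at departures that occupy a region of unknown location and size. Their simulations cover islands, rings, bands and other shapes. The best test changes with the shape, and power changes with the predictor law and the metric. They describe the outcome as a geometry-specific power envelope. Their theory gives consistency and a Pitman limit, and leaves the envelope itself undetermined.

We determine the envelope in the Gaussian model. Theorem~\ref{thm:cap} treats a given predictor configuration and any family of departures of bounded Vapnik--Chervonenkis (VC) dimension. It identifies the detection threshold, up to a factor $1\pm\epsilon$ in amplitude, as the point at which a certain capacity vanishes. There is no condition on the predictors, which may be tied, clustered, heavy-tailed or confined to a curve. Departures may change sign and may differ in size and amplitude.

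Theorem~\ref{thm:free} treats all configurations at once. For any VC class of regions, the worst-case detection constant equals the exponent with which the class can cut small subsets out of a large point set. Theorem~\ref{thm:shapes} evaluates that exponent for the principal geometries.

Sharp constants were previously derived shape by shape, under regularity of the design. D\"umbgen and Spokoiny (2001) work in white noise, Arias-Castro, Donoho and Huo (2005) on grids, and Arias-Castro, Cand\`es and Durand (2011) on evenly spread nodes. Walther (2010) obtains the boundary $2\log(1/p)$ for rectangles in a Bernoulli model whose design has independent or weakly dependent marginals, and defers general designs. We show that in the Gaussian model the boundary itself changes on general designs, to $4\log(1/p)$ in the plane.

For abstract classes of sets, Addario-Berry et al.\ (2010) ask how the critical amplitude depends on the class, and give upper and lower bounds that need not match. Abdalla, Paouris and Vershynin (2026) give geometric bounds on the critical radius of a general set of Gaussian shifts. The preprint arXiv:2612.47594 compares Hellinger affinity with the smallest second moment of a mixture likelihood ratio for such sets. The ordinary second moment does not identify the leading constant, even for disjoint islands. Table~\ref{tab:lit} summarises the comparison.

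\begin{table}[htbp]
\centering\small
\caption{Position relative to earlier detection results}
\label{tab:lit}
\begin{tabularx}{\textwidth}{@{}XXXX@{}}
\toprule
Work & Design & Departures & Conclusion\\
\midrule
Rudkin and Rudkin & Regular density & Visible at a fixed radius & Consistency, local power\\
Arias-Castro et al. & Grid or evenly spread & Specified shapes & Sharp constants\\
Walther & Weakly dependent marginals & Rectangles & Sharp constant\\
Addario-Berry et al. & Arbitrary & Sets of equal size & Upper and lower bounds\\
This paper & Arbitrary & Any VC family & Sharp constant on each design and in the worst case\\
\bottomrule
\end{tabularx}
\end{table}

Several ideas are borrowed. Capacity as a converse to a second-moment bound appears in Benjamini, Pemantle and Peres (1995). Truncated second moments are used for detection by Butucea and Ingster (2013), and for spread measures by Mossel et al.\ (2022). Our test combines likelihood averaging (Chan and Walther, 2013) with normalised maximum likelihood (Shtarkov, 1987). For indicator departures of common amplitude, our kernel is the one in Kahane's conjectured criterion for Gaussian multiplicative chaos, which is false in general (see Shamov, 2016, Section 1.5). The new step is to control all scales of overlap, with no symmetry in the design, using only the VC dimension.

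Section~\ref{sec:method} defines the capacity and the test. Section~\ref{sec:theory} states the general results. Section~\ref{sec:shapes} gives the constants for specific geometries, and Sections~\ref{sec:disc} and~\ref{sec:conc} discuss them. The appendices contain the proofs.

\section{Capacity Test}
\label{sec:method}

We condition on the design $X_1,\ldots,X_n$ and measure outcomes in units of the error scale:
\[
Y_i=\mu+g(X_i)+Z_i,\qquad i=1,\ldots,n.
\]
The null is $g=0$, the alternative is $g\in\mathcal G$, and $\mu$ is unknown. Optimality refers to $Z\sim N(0,I_n)$. The level and power guarantees of our explicit tests need only
\begin{equation}
\E\exp\ip{v}{Z}\le\exp(\|v\|^2/2)\qquad\text{for all }v\in\R^n.
\label{eq:sg}
\end{equation}
Condition \eqref{eq:sg} holds for martingale differences that are sub-Gaussian with unit scale, given the design and the past. They may be asymmetric and conditionally heteroskedastic.

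\subsection{Power Envelope}

For a nonempty $\Theta\subset\R^n$, consider testing $\theta=0$ against $\theta\in\Theta$ from $y\sim N(\theta,I_n)$. Define
\[
\alpha_\beta(\Theta)=\inf\{\E_0\psi:\ 0\le\psi\le1,\ \E_\theta\psi\ge\beta\text{ for all }\theta\in\Theta\}.
\]
This is the smallest size at which power $\beta$ can be guaranteed.

The regression problem is exactly this problem, with $\Theta$ the set of centred vectors $(g(X_i)-\bar g)_{i\le n}$. In one direction, take $\mu=0$ under the null and $\mu=-\bar g$ under the alternative. In the other, the centred outcome vector is sufficient for a centred $\theta$, and its law is free of $\mu$. Centring preserves \eqref{eq:sg}.

\subsection{Overlap and Capacity}

The subgraph of $\theta$ is
\[
G_\theta=\{(i,t):\ 0<t\le\theta_i\ \text{ or }\ \theta_i\le t<0\}.
\]
We say that $\Theta$ has \emph{dimension at most $V$} if the sets $G_\theta$, $\theta\in\Theta$, form a class of VC dimension at most $V$.

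Families described by a bounded number of polynomial inequalities of bounded degree, in a bounded number of parameters, have dimension bounded independently of $n$ and of the design (Goldberg and Jerrum, 1995). Centring adds one parameter. Examples are islands, pairs of islands with opposite signs, rings, bands, local linear and absolute-value signals, and checkerboards with boundedly many cells. Location, scale, orientation, metric and amplitude may all be unknown.

Let $\nu$ be counting measure in $i$ times $|t|\,dt$. The \emph{overlap} of two departures is
\[
\omega(\theta,\theta')=\nu(G_\theta\cap G_{\theta'})
=\frac12\sum_{i:\ \theta_i\theta_i'>0}\min(\theta_i^2,\theta_i'^2).
\]
For $a>0$ define the \emph{capacity}
\begin{equation}
\Capa_a(\Theta)=\Big[\inf_\pi\ \E_{\theta,\theta'\sim\pi}\exp\{a\,\omega(\theta,\theta')\}\Big]^{-1}\in(0,1].
\label{eq:cap}
\end{equation}
The infimum is over finitely supported priors on $\Theta$, and $\theta,\theta'$ are independent. Rescaling gives $\Capa_a(t\Theta)=\Capa_{at^2}(\Theta)$.

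The kernel $\omega$ is positive semidefinite, and hence so is $e^{a\omega}$. For finite $\Theta$, \eqref{eq:cap} is therefore a convex quadratic programme. We call a minimiser an \emph{equilibrium prior}.

For example, take shifts of size $\delta$ on one of $N$ disjoint sets of $s$ observations. The uniform prior is an equilibrium, and $\Capa_1^{-1}=1+(e^{\delta^2s/2}-1)/N$. Capacity vanishes at $\delta^2s\approx2\log N$, which is the true threshold. The ordinary second moment uses the kernel $e^{\ip{\theta}{\theta'}}$ and gives only $\log N$.

\subsection{Test Statistic}

Call a set of the form $H=\{(i,t):t\ne0,\ -u_i^-\le t\le u_i^+\}$, with $u_i^\pm\in[0,\infty)$, a \emph{frame}. Subgraphs are frames, and so are intersections of frames. Let $\theta^H$ be $\theta$ with each coordinate clipped to $[-u_i^-,u_i^+]$.

Write $L_\tau(y)=\exp(\ip{y}{\tau}-\|\tau\|^2/2)$. For finite $\Theta$ define the normalised scan
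\[
\Lambda(H)=\{e+\nu(H)\}^{-\Gamma}\max_{\theta\in\Theta}L_{\theta^H}(y),
\]
where $\Gamma$ is the constant of Lemma~\ref{lem:scan}, which depends only on $V$.

A prior $\pi$ defines inclusion probabilities and frames
\begin{equation}
q(i,t)=\pi\{\theta:(i,t)\in G_\theta\},\qquad U_j=\{q\ge e^{-j}\},\qquad j=1,2,\ldots
\label{eq:frames}
\end{equation}
Thus $U_j$ holds the parts of departures that are shared by a fraction at least $e^{-j}$ of the family. Fix $\epsilon\in(0,1/2]$ and let $\pi$ be an equilibrium prior for $a=1-\epsilon$. The statistic is
\begin{equation}
W=\sum_{j\ge1}\frac1{2j(j+1)}\Big\{\Lambda(U_j)+\E_{\theta'\sim\pi}\Lambda(U_j\cap G_{\theta'})\Big\}.
\label{eq:W}
\end{equation}
The level-$\alpha$ test rejects when $W\ge1/\alpha$.

\section{Inference and Theory}
\label{sec:theory}

\subsection{The Envelope on a Given Design}

\begin{theorem}[Capacity determines the power envelope]
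\label{thm:cap}
Fix $V\ge1$, $\epsilon\in(0,1/2]$ and $\beta\in(0,1)$. There are constants $c,C>0$, depending only on $(V,\epsilon,\beta)$, for which the following hold.
\begin{enumerate}
\item[(i)] For every $n$ and every $\Theta\subset\R^n$ of dimension at most $V$,
\[
c\,\Capa_{1+\epsilon}(\Theta)\ \le\ \alpha_\beta(\Theta)\ \le\ C\,\Capa_{1-\epsilon}(\Theta).
\]
\item[(ii)] If $\Theta$ is also finite, the test $\{W\ge1/\alpha\}$ has level $\alpha$ under \eqref{eq:sg}. Under the same condition, it has power at least $\beta$ at every $\theta\in\Theta$ whenever $\Capa_{1-\epsilon}(\Theta)\le\min(\alpha,c)$.
\item[(iii)] If $\Theta_n$ has dimension at most $V$ and $\Capa_{1+\epsilon}(\Theta_n)\to1$, then every sequence of tests satisfies $\inf_{\theta\in\Theta_n}\E_\theta\psi_n\le\E_0\psi_n+o(1)$.
\end{enumerate}
\end{theorem}

The rescaling identity turns Theorem~\ref{thm:cap} into a statement about amplitude. Call a sequence of families \emph{detectable} if both worst-case error probabilities can be made to vanish.

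\begin{corollary}[Exact detection threshold]
Let $\Theta_n$ have bounded dimension, and fix $\epsilon\in(0,1)$. If $\Capa_1(\Theta_n)\to0$, then $(1+\epsilon)\Theta_n$ is detectable. Otherwise $(1-\epsilon)\Theta_n$ is not detectable. If $\Capa_1(\Theta_n)\to1$, no test has worst-case power against $(1-\epsilon)\Theta_n$ exceeding its size by more than $o(1)$.
\end{corollary}

Both halves of the proof use one structural fact. If $\E e^{a\omega}$ is moderate, a typical departure has at most $O(j)$ of its $\nu$-mass in $U_j$. Otherwise the VC property would force many pairs to overlap heavily.

For the lower bound, this fact makes the noise on all overlaps small enough to truncate. For the upper bound, a departure with more mass in $U_j$ is caught by the first term of \eqref{eq:W}. Any other departure is caught by the second, because the equilibrium condition guarantees that it overlaps enough of the prior. Appendices~\ref{app:lower} and~\ref{app:upper} give the details.

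\subsection{The Boundary over All Designs}

Let $\mathcal C$ be a VC class of subsets of the predictor space. An \emph{island} is a departure $g=\delta\1_B$ with $B\in\mathcal C$ and $\delta\in\R$. Its mass is $p=n^{-1}\#\{i:X_i\in B\}$, and its squared signal-to-noise ratio is $n\delta^2p$.

Let $\varphi(N,k)$ be the largest number of distinct traces $B\cap A$ having at most $k$ elements, over point sets $A$ with $|A|\le N$. Define the \emph{shallow exponent}
\[
\kappa(\mathcal C)=\sup_{k\ge1}\ \limsup_{N\to\infty}\frac{\log\varphi(N,k)}{\log N}.
\]

Here a simpler test suffices. For $l\ge1$, consider the index sets $S=\{i:X_i\in B\}$ with $2^{-l-1}<|S|/n\le2^{-l}$. Let $\mathcal N_l$ be a maximal subfamily whose pairwise symmetric differences exceed $\eta_l\,n2^{-l-1}$. With $\bar Y_S$ the outcome mean on $S$, reject when
\begin{equation}
|S|\,(\bar Y_S-\bar Y)^2>2\log\frac{2l(l+1)|\mathcal N_l|}{\alpha}
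\quad\text{for some }l\text{ and some }S\in\mathcal N_l.
\label{eq:scan}
\end{equation}
For balls, the left side has the form of the centre-level contribution of Rudkin and Rudkin (2026). Grouping critical values by size follows Walther (2010).

\begin{theorem}[Design-free detection boundary]
\label{thm:free}
Let $\mathcal C$ be a VC class, let $\kappa=\kappa(\mathcal C)$, and consider islands satisfying
\begin{equation}
n\delta^2p\ \ge\ 2b\log(1/p).
\label{eq:boundary}
\end{equation}
\begin{enumerate}
\item[(i)] Under \eqref{eq:sg}, test \eqref{eq:scan} has level $\alpha$ on every design. The tolerances $\eta_l$ can be chosen, depending only on $\mathcal C$, so that for every $b>\kappa$ its power tends to one as $p\to0$. Convergence is uniform over $n$, designs and islands satisfying \eqref{eq:boundary}.
\item[(ii)] If $0<b<\kappa$, there is a sequence of designs, with families of islands satisfying \eqref{eq:boundary} and $p\to0$, on which every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ under Gaussian errors.
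\end{enumerate}
\end{theorem}

The test also localises. Whatever $g$ is, with probability at least $1-\alpha$ every set flagged by \eqref{eq:scan} has an average conditional mean different from the full-sample average. Appendix~\ref{app:free} proves these claims.

\subsection{Scope and Limitations}

The bound on dimension cannot be removed. Take all shifts of size $\sqrt{2r\log n}$ on $n^{1-\gamma}$ coordinates, with $1/2<\gamma<3/4$. They are detectable for $r>\gamma-1/2$ (Donoho and Jin, 2004). Yet the uniform prior gives $\E e^{a\omega}\le\exp(n^{1-2\gamma+ar})$, so $\Capa_a\to1$ whenever $ar<2\gamma-1$.

With Gaussian errors, the scale need not be known. Under the null, the centred outcome vector divided by the sample standard deviation $\widehat\sigma$ is uniform on a sphere and satisfies \eqref{eq:sg}. Both tests therefore keep their finite-sample level. If $\|\theta\|^2=o(n)$, then $\widehat\sigma\to1$ in probability. The exponents in the power proofs then change by a factor $1+o(1)$, which the slack in $\epsilon$ and in $b$ absorbs.

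\section{Geometry-Specific Boundaries}
\label{sec:shapes}

\begin{theorem}[Detection constants in $\R^d$]
\label{thm:shapes}
For $d\ge2$, the design-free boundary is $n\delta^2p=2\kappa\log(1/p)$, with $\kappa$ as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Departure & Class of regions & $\kappa$\\
\midrule
Island & Euclidean balls & $\lceil d/2\rceil$\\
Two islands of the same sign & Unions of two balls & $2\lceil d/2\rceil$\\
Island in an unknown metric & Ellipsoids & $\lfloor d(d+3)/4\rfloor$\\
Box & Axis-parallel boxes & $d$\\
Band & $\{x:c_1\le\ip{w}{x}\le c_2\}$ & $d$\\
Ring & $\{x:r_1\le\|x-z\|\le r_2\}$ & $d+1$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For $d=1$, balls are intervals and $\kappa=1$. The counts behind the table come from combinatorial geometry, and Appendix~\ref{app:shapes} derives them from published bounds. The exponents for balls and boxes are familiar from Voronoi diagrams (Seidel, 1987) and maximal empty boxes (Kaplan et al., 2008). Theorem~\ref{thm:free} identifies them as statistical constants.

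\section{Discussion}
\label{sec:disc}

\subsection{Interpretation}

On a regular design, balls of mass $p$ behave like $1/p$ independent candidates. Theorem~\ref{thm:shapes} shows that no arrangement of predictors is harder in the plane. From dimension three, a ball can collect $\lceil d/2\rceil$ separate clusters of observations, each with about $1/p$ possible positions. The required sample size then rises by the factor $\lceil d/2\rceil$. Ignorance of the metric raises the worst-case factor from linear to quadratic in $d$.

The results also show what a fixed grid of radii gives up. The square root of the multiscale ball statistic $T_n^{\max}$ is a seminorm of the outcome vector. Suppose every ball holds at least $c_0n$ observations, as under the local-mass condition of Rudkin and Rudkin (2026). An island on the index set $S$ then contributes at most $\delta^2|S|^2/(c_0n)$ at each of $n$ centres. It changes $(T_n^{\max}/n)^{1/2}$ by at most $(n\delta^2p^2/c_0)^{1/2}$. That statistic is therefore asymptotically unaffected unless $n\delta^2p$ is at least of order $1/p$, whereas order $\log(1/p)$ suffices for \eqref{eq:scan}.

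\subsection{Limitations}

Optimality is proved for Gaussian errors. Under \eqref{eq:sg} the guarantees persist, but a particular non-Gaussian law may permit more power. Inference is conditional on the whole design, so feedback from errors to later predictors is not covered. Constants depend on $V$, and $d$ is fixed. We make no claim that \eqref{eq:W} is fast to compute.

\section{Conclusion}
\label{sec:conc}

For finite-dimensional families of departures in Gaussian noise, shape, predictor configuration and metric affect the detection threshold only through the capacity \eqref{eq:cap}. For islands, the worst case over designs reduces to a count of small traces. Together these results give the envelope against which tests for local conditional-mean dependence can be measured.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

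\emph{Adaptive minimax detection of heterogeneous Gaussian blocks}. Preprint, arXiv:2612.47594.

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} 38.

Arias-Castro, E., Cand\`es, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39.

Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.

Aronov, B., Matou\v sek, J. and Sharir, M. (1994). On the sum of squares of cell complexities in hyperplane arrangements. \emph{J. Combin. Theory A} 65.

Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. \emph{Ann. Probab.} 23.

Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19.

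Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.

D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69.

Kaplan, H., Rubin, N., Sharir, M. and Verbin, E. (2008). Efficient colored orthogonal range counting. \emph{SIAM J. Comput.} 38.

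Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.

Mustafa, N. (2016). A simple proof of the shallow packing lemma. \emph{Discrete Comput. Geom.} 55.

Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.} 26.

Rudkin, S. and Rudkin, W. (2026). A multiscale ball test for conditional mean independence. arXiv:2608.20727.

Seidel, R. (1987). On the number of faces in higher-dimensional Voronoi diagrams. \emph{Proc. 3rd Symposium on Computational Geometry}.

Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270.

Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38.
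\par}

\clearpage
\appendix
\section*{Appendix Guide}

Appendix~\ref{app:tools} lists the published results we use and proves three lemmas. Appendices~\ref{app:lower} and~\ref{app:upper} prove Theorem~\ref{thm:cap}. Appendices~\ref{app:free} and~\ref{app:shapes} prove Theorems~\ref{thm:free} and~\ref{thm:shapes}. In Appendices~\ref{app:tools}--\ref{app:upper}, $C$ changes from line to line and never depends on $n$, $\Theta$ or $\pi$.

\section{Cited Results and Preliminary Lemmas}
\label{app:tools}

\begin{enumerate}
\item[(F1)] (Haussler, 1995.) Take a measure of total mass $h$ and a class of sets of VC dimension at most $V$. For each $r>0$, the class can be split into at most $C_V(1+h/r)^V$ cells, within each of which symmetric differences have measure at most $r$.

\item[(F2)] (Dudley's inequality; Vershynin, 2018, Section 8.1.) Let $Z$ satisfy \eqref{eq:sg}, and let a finite $T\subset\R^n$ have diameter at most $\Delta$ and covering numbers $N(u)$. With probability at least $1-2e^{-t^2}$,
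\[
\max_{\tau,\tau'\in T}\ip{Z}{\tau-\tau'}\le C\Big\{\int_0^\Delta\sqrt{\log N(u)}\,du+t\Delta\Big\}.
\]

\item[(F3)] (Haussler, 1995, in the form used by Mustafa, 2016.) Let $\mathcal N$ be a family of subsets of an $n$-set, of VC dimension at most $V$, with pairwise symmetric differences at least $\Delta$. Let $A$ be a uniformly random subset of size $\lceil4Vn/\Delta\rceil-1\le n$. Then $|\mathcal N|\le2\,\E\,|\{S\cap A:S\in\mathcal N\}|$.

\item[(F4)] (Clarkson and Shor, 1989.) For fixed $k$ and $D$, half-spaces cut $O(N^{\lfloor D/2\rfloor})$ subsets of size at most $k$ from $N$ points of $\R^D$.

\item[(F5)] (Aronov, Matou\v sek and Sharir, 1994.) In an arrangement of $N$ hyperplanes in $\R^D$, $D\ge2$, the sum over cells of the squared number of faces is $O(N^D\log^{\lfloor D/2\rfloor-1}N)$.
\end{enumerate}

For a frame $H$, coordinatewise calculation gives
\begin{equation}
\tfrac12\|\theta^H\|^2=\nu(G_\theta\cap H),\qquad
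\ip{\theta}{\theta^H}\ge\|\theta^H\|^2,\qquad
\|\theta^H-\theta'^H\|^2\le4\nu\{H\cap(G_\theta\triangle G_{\theta'})\}.
\label{eq:clip}
\end{equation}
In Lemmas~\ref{lem:light} and~\ref{lem:scan}, $\Theta$ is finite and has dimension at most $V$. Given a prior $\pi$, write $m_j(\theta)=\nu(G_\theta\cap U_j)$.

\begin{lemma}[Typical departures have little shared mass]
\label{lem:light}
Let $a\ge1/2$, let $M=\E_{\pi\times\pi}e^{a\omega}$, and put $\lambda=\max(1,\lceil\log M\rceil)$. For each $B\ge1$ there is $A=A(V,B)\ge1$ such that, for all $j\ge\lambda$,
\[
\nu(U_j)\le e^{3j},\qquad \pi\{m_j(\theta)>Aj\}\le e^{-Bj}.
\]
\end{lemma}

\begin{proof}
Fubini's theorem and Jensen's inequality give $\int q^2\,d\nu=\E\omega\le2\lambda$. Hence $\nu(U_j)\le2\lambda e^{2j}\le e^{3j}$.

Apply (F1) to $\nu$ restricted to $U_j$, with $r=1$. This splits $\Theta$ into $N\le C_V(2e^{3j})^V$ cells. Two members of one cell have $\omega(\theta,\theta')\ge m_j(\theta)-1$.

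Put $w=\pi\{m_j>Aj\}$. By Cauchy--Schwarz, two independent draws both satisfy $m_j>Aj$ and share a cell with probability at least $w^2/N$. Therefore
\[
e^j\ge M\ge (w^2/N)\,e^{(Aj-1)/2},
\]
which gives the claim for large $A$.
\end{proof}

\begin{lemma}[Scanning inside a frame]
\label{lem:scan}
There is $\Gamma=\Gamma(V)$ such that, under \eqref{eq:sg}, every frame $H$ satisfies
\[
\E\max_{\theta\in\Theta}L_{\theta^H}(Z)\le\{e+\nu(H)\}^\Gamma.
\]
\end{lemma}

\begin{proof}
Put $h=\nu(H)$ and $s=e+h$. By (F1) and \eqref{eq:clip}, the vectors $\theta^H$ split into at most $C(1+4h/u^2)^V$ cells of Euclidean diameter at most $u$. Taking $u=1/s$ gives at most $s^C$ cells.

Fix one cell and a member $\tau_0$. Let $R=\max_\tau\ip{Z}{\tau-\tau_0}$, the maximum being over the cell. For $\tau$ in the cell,
\[
\tfrac12\|\tau_0\|^2-\tfrac12\|\tau\|^2\le\|\tau_0\|/s\le\sqrt{2h}/s\le1,
\]
so $L_\tau(Z)\le L_{\tau_0}(Z)e^{1+R}$.

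By (F2), $sR\le C(\sqrt{\log s}+t)$ with probability at least $1-2e^{-t^2}$. Hence $\E e^{sR}\le s^C$. With $s'=s/(s-1)$, condition \eqref{eq:sg} gives
\[
\{\E L_{\tau_0}(Z)^{s'}\}^{1/s'}\le\exp\{h/(s-1)\}\le e.
\]
H\"older's inequality now bounds the expected maximum over the cell by $s^C$. Sum over cells.
\end{proof}

\begin{lemma}[Noise on overlaps]
\label{lem:mod}
Let $v\in\R^n$ and let $\mathcal T$ be a class of index sets of VC dimension at most $V$. With $0/0=0$,
\[
\E\max_{T\in\mathcal T}\frac{|\ip{Z}{v\1_T}|}{\|v\1_T\|^{1/2}}\le C\|v\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply (F1) with weights $v_i^2$. Then apply (F2) to the zero vector together with the vectors $v\1_T$ whose norm lies in $(2^{-k-1}\|v\|,2^{-k}\|v\|]$. The expected maximum of the numerator over these sets is at most $C2^{-k}\sqrt{k+1}\,\|v\|$. Divide by $(2^{-k-1}\|v\|)^{1/2}$ and sum over $k\ge0$.
\end{proof}

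\section{Lower Bounds}
\label{app:lower}

We prove the first inequality of Theorem~\ref{thm:cap}(i), and part (iii). Let $a=1+\epsilon$. Take any finitely supported prior $\pi$, replace $\Theta$ by its support, and define $M$ and $\lambda$ as in Lemma~\ref{lem:light}.

Fix $\eta\in(0,1)$. Constants may depend on $V,\epsilon,\eta$. Choose $B$ with $\sum_{j\ge1}e^{-Bj}\le\eta$, and let $A=A(V,B)$. Call $\theta$ \emph{light} if $m_j(\theta)\le Aj$ for all $j\ge\lambda$. Light vectors have prior probability at least $1-\eta$.

\emph{Step 1: layers.} Put $j_r=2^r\lambda$ and $b_r^2=2Aj_r$ for $r\ge0$. For light $\theta$, let $I_r$ be the set of indices $i$ for which $r$ is the least integer with $(i,\theta_i)\in U_{j_r}$. These sets partition the support of $\theta$, because $q(i,\theta_i)\ge\pi(\theta)>0$. Lightness gives $\|\theta\1_{I_r}\|\le b_r$.

Define
\[
T(\theta,\theta')=\{i:(i,\theta_i)\in G_{\theta'}\},\qquad
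T^\circ(\theta,\theta')=\{i\in T(\theta,\theta'):\theta_i'\ne\theta_i\}.
\]
For fixed $\theta$, both families have VC dimension at most $V$. They are the traces of the subgraphs on the points $(i,\theta_i)$, and on the points $(i,(1+\zeta)\theta_i)$ for a small $\zeta>0$.

Let $\rho_r=\|\theta\1_{I_r\cap T(\theta,\theta')}\|^2/b_r^2\in[0,1]$. An index $i$ belongs to $T(\theta,\theta')$ with probability $q(i,\theta_i)$. Thus
\begin{equation}
\E_{\theta'}\rho_r\le e^{-j_{r-1}}\quad(r\ge1),\qquad
b_r^2\rho_r\le2\,\omega(\theta,\theta')\quad(r\ge0).
\label{eq:rho}
\end{equation}

\emph{Step 2: truncation.} Let $\mathcal A_\theta$ be the event that
\[
|\ip{y-\theta}{\theta\1_{I_r\cap T}}|\le K(r+1)^2b_r\rho_r^{1/4}
\]
for all $r$, all $\theta'$, and both $T=T(\theta,\theta')$ and $T=T^\circ(\theta,\theta')$. Lemma~\ref{lem:mod} and Markov's inequality give
\[
\Pp_\theta(\mathcal A_\theta^c)\le \frac CK\sum_{r\ge0}(r+1)^{-2},
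\]
which is at most $\eta$ for a large constant $K$. Put
\[
D(\theta,\theta')=K\sum_{r\ge0}(r+1)^2b_r\rho_r^{1/4}.
\]
On $\mathcal A_\theta$ we have $\ip{y-\theta}{\theta\1_T}\le D(\theta,\theta')$ for both choices of $T$.

\emph{Step 3: exponential moments of $D$.} Let $r^*$ be the largest $r\ge1$ with $\rho_r>16^{-r}$, and let $r^*=0$ if there is none. Use $\rho_r\le1$ for $r\le r^*$ and $\rho_r^{1/4}\le2^{-r}$ for $r>r^*$. This gives $D\le C\sqrt\lambda\,2^{3r^*/4}$.

By \eqref{eq:rho} and Markov's inequality, $\pi(r^*=r)\le16^r\exp(-\lambda2^{r-1})$ for $r\ge1$. Since $\lambda\ge\sqrt\lambda\ge1$, every fixed $s>0$ gives
\begin{equation}
\E_{\theta'}e^{sD(\theta,\theta')}
\le e^{Cs\sqrt\lambda}+\sum_{r\ge1}16^r\exp\big\{\sqrt\lambda\,(Cs2^{3r/4}-2^{r-1})\big\}
\le e^{C_s\sqrt\lambda}.
\label{eq:Dmom}
\end{equation}

\emph{Step 4: second moment.} For light $\theta,\theta'$, put $v=\theta\1_{T(\theta,\theta')}$ and $v'=\theta'\1_{T^\circ(\theta',\theta)}$. The supports of $v$ and $v'$ partition the coordinates with $\theta_i\theta_i'>0$. On each such coordinate, $v+v'$ equals the entry of smaller magnitude.

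Write $D=D(\theta,\theta')$ and $D'=D(\theta',\theta)$. By Step 2,
\[
\1_{\mathcal A_\theta}\1_{\mathcal A_{\theta'}}\le\exp\{D+D'-\ip{y-\theta}{v}-\ip{y-\theta'}{v'}\}.
\]
Multiply by $L_\theta L_{\theta'}$ and integrate coordinatewise under the null. A coordinate in the support of $v$ contributes
\[
\E_0\exp\big\{(\theta_i+\theta_i')y_i-\tfrac12\theta_i^2-\tfrac12\theta_i'^2-\theta_i(y_i-\theta_i)\big\}=e^{\theta_i^2/2}.
\]
A coordinate in the support of $v'$ likewise contributes $e^{\theta_i'^2/2}$. Every other coordinate contributes $e^{\theta_i\theta_i'}\le1$.

Hence $\widetilde L=\E_{\theta\sim\pi}[\1\{\theta\text{ light}\}\1_{\mathcal A_\theta}L_\theta]$ satisfies
\begin{equation}
\E_0\widetilde L^2\le\E\big[\1\{\theta,\theta'\text{ light}\}\,e^{\omega+D+D'}\big]
\le M^{1/a}e^{C\sqrt\lambda}\le CM.
\label{eq:second}
\end{equation}
The middle inequality uses H\"older's inequality and \eqref{eq:Dmom}. The last uses $a>1$ and $\lambda\le1+\log M$.

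\emph{Step 5: conclusion.} Every test $\psi$ satisfies
\[
\min_\theta\E_\theta\psi\le\E_0[\psi\widetilde L]+2\eta.
\]
Suppose its power is at least $\beta$ throughout, and take $\eta=\beta/4$. Cauchy--Schwarz and \eqref{eq:second} give $\E_0\psi\ge\beta^2/(4CM)$. Optimising over $\pi$ proves the lower bound in (i).

For (iii), choose priors with $M\to1$. Then $\E\omega\to0$, and eventually $\lambda=1$. By \eqref{eq:rho}, Jensen's inequality and dominated convergence in $r$, we have $\E[\1\{\theta\text{ light}\}D]\to0$.

The integrand in \eqref{eq:second} is bounded in $L^{(1+a)/2}$, again by H\"older's inequality and \eqref{eq:Dmom}. It is therefore uniformly integrable, and $\limsup\E_0\widetilde L^2\le1$. Since $\E_0\widetilde L\ge1-2\eta$, it follows that $\limsup\E_0(\widetilde L-1)^2\le4\eta$. Thus
\[
\min_\theta\E_\theta\psi\le\E_0\psi+2\sqrt\eta+2\eta+o(1).
\]
Let $\eta\downarrow0$. \qed

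\section{Level and Power of the Capacity Test}
\label{app:upper}

Let $\Theta$ be finite and $a=1-\epsilon$. Let $\pi$ be an equilibrium prior, put $M=1/\Capa_a(\Theta)$, and define $\lambda$ as in Lemma~\ref{lem:light}. Lemma~\ref{lem:scan} gives $\E_0W\le1$, so Markov's inequality proves the level claim.

For power, we show that $\Pp_\theta(W\ge M)\ge\beta$ for every $\theta\in\Theta$, once $M\ge M_0(V,\epsilon,\beta)$. Fix $\theta$ and write $y=\theta+Z$. Take $A$ from Lemma~\ref{lem:light} with $B=1$, enlarged so that $A\ge8\Gamma+6$. Put $K=\sqrt{2\log\{1/(1-\beta)\}}$.

By \eqref{eq:sg}, any fixed $\tau$ satisfies $\ip{Z}{\tau}\ge-K\|\tau\|$ with probability at least $\beta$. By \eqref{eq:clip}, every frame $H$ satisfies
\begin{equation}
\log L_{\theta^H}(y)\ge\nu(G_\theta\cap H)+\ip{Z}{\theta^H}.
\label{eq:drift}
\end{equation}

\emph{Case 1: $m_j(\theta)>Aj$ for some $j\ge\lambda$.} Apply \eqref{eq:drift} with $H=U_j$. For large $M$, with probability at least $\beta$, its right side is at least
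\[
m_j(\theta)-K\sqrt{2m_j(\theta)}\ge Aj/2.
\]
Now $e+\nu(U_j)\le e^{4j}$ and $2j(j+1)\le e^{2j}$. Hence $\log W\ge(A/2-4\Gamma-2)j\ge j\ge\log M$.

\emph{Case 2: $m_j(\theta)\le Aj$ for all $j\ge\lambda$.} The derivative of the objective in \eqref{eq:cap} along $(1-t)\pi+t\delta_\theta$ is nonnegative at $t=0$. Therefore
\[
\E_{\theta'\sim\pi}e^{a\omega(\theta,\theta')}\ge M.
\]
Let $m_0=\lceil\lambda/2\rceil$. For large $M$ we have $m_0\ge2$ and $e^{am_0}\le M/2$. It follows that
\[
\sum_{m\ge m_0}e^{a(m+1)}\,\pi\{\omega(\theta,\theta')\ge m\}\ge M/2.
\]
Since $\sum_{m\ge2}m^{-2}<1$, some integer $m\ge m_0$ satisfies
\begin{equation}
\pi\{\omega(\theta,\theta')\ge m\}\ge\frac{Me^{-am}}{2em^2}.
\label{eq:tail}
\end{equation}

Set $j=2m\ge\lambda$. A point with $e^{-l-1}\le q<e^{-l}$ lies in $U_{l+1}$. Hence
\[
\E_{\theta'}\nu\{(G_\theta\cap G_{\theta'})\setminus U_j\}
=\int_{G_\theta\setminus U_j}q\,d\nu
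\le\sum_{l\ge j}A(l+1)e^{-l}\le Cme^{-2m}.
\]
Let $F$ be the set of $\theta'$ with
\[
\omega(\theta,\theta')\ge m,\qquad
\nu\{(G_\theta\cap G_{\theta'})\setminus U_j\}\le1,\qquad
m_j(\theta')\le Aj.
\]
By Markov's inequality and Lemma~\ref{lem:light}, the last two conditions fail with probability at most $Cme^{-2m}$. For large $M$, \eqref{eq:tail} therefore gives $\pi(F)\ge Me^{-am}/(4em^2)$.

For $\theta'\in F$, put $H(\theta')=U_j\cap G_{\theta'}$. This frame satisfies
\[
m-1\le\nu\{G_\theta\cap H(\theta')\}\le\nu\{H(\theta')\}\le2Am.
\]
Let $\bar\tau$ be the mean of $\theta^{H(\theta')}$ under $\pi$ conditioned on $F$. Then $\|\bar\tau\|\le2\sqrt{Am}$. Inequality \eqref{eq:drift} and Jensen's inequality give
\[
W\ge\frac{\pi(F)\exp\{m-1+\ip{Z}{\bar\tau}\}}{2j(j+1)(e+2Am)^\Gamma}.
\]
With probability at least $\beta$, the right side is at least $M\exp(\epsilon m-C\sqrt m)$. This exceeds $M$ for large $M$, because $m\ge\frac12\log M$. Part (ii) follows.

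It remains to deduce the upper bound in (i). For finite $\Theta$, use the test $\{W\ge M\}$ if $M\ge M_0$, and always reject otherwise. The size is at most $M_0\Capa_a(\Theta)$.

For general $\Theta$, each finite subset therefore admits a test with power $\beta$ on that subset and size at most $M_0\Capa_a(\Theta)$. Tests form a weak-$*$ compact subset of $L^\infty(\Pp_0)$. Size and power are weak-$*$ continuous, because $L_\theta\in L^1(\Pp_0)$. The finite intersection property gives one test that works on all of $\Theta$. \qed

\section{The Design-Free Boundary}
\label{app:free}

\subsection{Proof of Theorem~\ref{thm:free}(i)}

The vector $(\1_S-n^{-1}|S|\1)/\sqrt{|S|}$ has norm at most one. By \eqref{eq:sg}, the noise in $\sqrt{|S|}(\bar Y_S-\bar Y)$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. A union bound proves the level claim and the localisation claim.

We next bound $|\mathcal N_l|$ for a fixed tolerance $\eta$, following Mustafa (2016). Let $V\ge1$ bound the VC dimension of $\mathcal C$. Replicating every index equally often changes no proportion, so (F3) applies. Its random sample $A$ has at most $N=\lceil8V2^l/\eta\rceil-1$ elements.

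Each $S\in\mathcal N_l$ has $\E|S\cap A|\le8V/\eta$. With $k=\lceil32V/\eta\rceil$, its trace has more than $k$ elements with probability at most $1/4$. Thus
\[
|\mathcal N_l|\le2\{\varphi(N,k)+|\mathcal N_l|/4\},
\qquad\text{so}\qquad
|\mathcal N_l|\le4\varphi(N,k)\le C_\eta2^{(\kappa+\eta)l}.
\]
The constant $C_\eta$ depends only on $\eta$ and $\mathcal C$. Let $\eta_l\downarrow0$ so slowly that $\log C_{\eta_l}=o(l)$.

An island of mass $p$ on the index set $S$ lies at a level $l$ with $l\log2\le\log(1/p)$, and $l\to\infty$ as $p\to0$. The critical value at that level is at most $\{2\kappa+o(1)\}\log(1/p)$.

By maximality, some $S'\in\mathcal N_l$ has $|S\triangle S'|\le\eta_l|S|$. The mean of $\sqrt{|S'|}(\bar Y_{S'}-\bar Y)$ has absolute value at least
\[
|\delta|\frac{|S\cap S'|-p|S'|}{\sqrt{|S'|}}
\ge\{1-o(1)\}|\delta|\sqrt{np}
\ge\{1-o(1)\}\sqrt{2b\log(1/p)}.
\]
Since $b>\kappa$, the power tends to one. All error terms depend only on $p$, $\alpha$ and $\mathcal C$. \qed

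\subsection{Proof of Theorem~\ref{thm:free}(ii)}

Choose $b<b'<\kappa$. Then choose $\gamma\in(b/b',1)$ and $a\in(1,3/2]$ with $a\gamma<1$.

\emph{Step 1: a partite family.} For some $k$ and infinitely many $N$, a set of at most $N$ points has at least $N^{b'}$ traces of size at most $k$. Keep the traces of the most frequent size. Passing to a subsequence, we may call this size $k\ge1$.

Colour the points independently and uniformly with $k$ colours. A trace receives all $k$ colours with probability $k!/k^k$. Hence there are disjoint sets $A_1,\ldots,A_k$ and at least $cN^{b'}$ traces of the form $(z_1,\ldots,z_k)\in A_1\times\cdots\times A_k$.

\emph{Step 2: a regular tree.} View these tuples as the leaves of their prefix tree, and prune it for $j=k,\ldots,1$ in turn. Group the nodes at depth $j-1$ by the dyadic range $[2^u,2^{u+1})$ containing their number of children. Keep the group with the most leaves, and trim each of its nodes to exactly $D_j=2^u$ children.

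At this stage all nodes at depth $j$ carry equally many leaves. Each round therefore retains a fraction at least $1/(2+2\log_2N)$ of the leaves. Put $J=\{j:D_j\ge\log N\}$. The final tree satisfies
\[
\sum_{j\in J}\log D_j\ge\{b'-o(1)\}\log N.
\]
For a uniformly random leaf, $z_j$ is uniform on $D_j$ values given $z_1,\ldots,z_{j-1}$.

\emph{Step 3: the design.} Fix any $R\ge1$. For $j\in J$, place $n_j=\lceil R\log D_j\rceil$ observations at each point of $A_j$. Place none elsewhere, and put $\delta^2=2\gamma/R$.

Each leaf defines an island containing $s=\sum_{j\in J}n_j$ observations. We have $n=\sum_{j\in J}|A_j|n_j$ and $\log N\le D_j\le|A_j|\le N$ for $j\in J$. Hence $1/N\le p\le1/\log N$. For large $N$,
\[
n\delta^2p=\delta^2s\ge2\gamma\sum_{j\in J}\log D_j\ge2b\log N\ge2b\log(1/p).
\]

\emph{Step 4: capacity.} Take $\mu=0$. The mean vectors $\delta\1_S$ form a family of dimension at most $V$. For two independent uniform leaves,
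\[
\omega=\frac\gamma R\sum_{j\in J}n_j\1\{z_j=z_j'\}.
\]
Given $z$ and $z_1',\ldots,z_{j-1}'$, a match in coordinate $j$ has probability at most $1/D_j$. Successive conditioning gives
\[
\E e^{a\omega}\le\prod_{j\in J}\Big\{1+\frac{(eD_j)^{a\gamma}}{D_j}\Big\}\longrightarrow1.
\]
Theorem~\ref{thm:cap}(iii) completes the proof. \qed

\begin{remark}[Random predictors]
For the classes in Theorem~\ref{thm:shapes}, ties are inessential. After slightly enlarging the regions, each point can be replaced by a small neighbourhood without changing any trace. Draw the predictors independently from a smooth density that gives these neighbourhoods masses proportional to $n_j$. For large $R$, all counts are within a factor $1+o(1)$ of their targets with probability tending to one. The strict inequalities $\gamma b'>b$ and $a\gamma<1$ absorb this error. Part (ii) therefore also holds for iid predictors with smooth densities depending on $N$.
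\end{remark}

\section{Shallow Exponents}
\label{app:shapes}

By Theorem~\ref{thm:free}, it suffices to compute $\kappa$ for each class in Theorem~\ref{thm:shapes}.

\paragraph{Balls and ellipsoids.}
For balls, let $\mathcal V$ be the span of $1,x_1,\ldots,x_d,\|x\|^2$, and put $D=d+1$. For ellipsoids, let $\mathcal V$ be all polynomials of degree at most two, and put $D=d(d+3)/2$. In both cases $\dim\mathcal V=D+1$, and the regions lift to half-spaces of $\R^D$. Hence (F4) gives $\kappa\le\lfloor D/2\rfloor$.

For the converse, let $x(t)$ be the inverse stereographic image, on the unit sphere, of the curve $(t,t^5,\ldots,t^{5^{d-2}})$ in $\R^{d-1}$. After clearing denominators, a quadratic pulls back to a polynomial of degree at most four on $\R^{d-1}$. Distinct monomials of that polynomial give distinct powers of $t$. A quadratic vanishing on the curve therefore vanishes on the sphere, and is a multiple of $f_D=\|x\|^2-1$.

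Complete $f_D$ to a basis $f_0,\ldots,f_D$ of $\mathcal V$. The analytic functions $f_0\circ x,\ldots,f_{D-1}\circ x$ are linearly independent, so their Wronskian is nonzero somewhere. Shift the parameter so that it is nonzero at $t=0$.

Put $\tilde x(t)=\sqrt{1+t^D}\,x(t)$ near zero. Derivatives of order below $D$ at zero are unchanged, and $f_D(\tilde x(t))=t^D$. Given nodes $t_1,\ldots,t_D\in[0,\eta]$, possibly repeated, choose
\[
f=f_D-\sum_{j<D}c_jf_j
\]
so that $f\circ\tilde x$ vanishes at the nodes, with multiplicity.

Written in divided differences, these conditions form a linear system for $c$. As $\eta\to0$, its matrix tends to a row rescaling of the Wronskian matrix, and its right side tends to zero. Thus $c\to0$ uniformly in the nodes, and
\[
f(\tilde x(t))=\{1+o(1)\}\prod_{j=1}^D(t-t_j)\qquad\text{uniformly on }[0,\eta].
\]
For small fixed $\eta$, the set $\{f\le0\}$ is a ball or an ellipsoid, respectively.

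Take any $\lfloor D/2\rfloor$ points of $(0,\eta)$ as double nodes, and add the node $0$ if $D$ is odd. Then $\{f\le0\}$ meets the arc $\tilde x((0,\eta))$ in exactly those points. Hence $\varphi(N,\lfloor D/2\rfloor)\ge\binom N{\lfloor D/2\rfloor}$, and $\kappa=\lfloor D/2\rfloor$. This equals $\lceil d/2\rceil$ for balls and $\lfloor d(d+3)/4\rfloor$ for ellipsoids.

\paragraph{Two balls.}
A trace of size at most $k$ is a union of two ball traces of size at most $k$. Thus $\kappa\le2\lceil d/2\rceil$. Two distant copies of the preceding configuration give equality.

\paragraph{Boxes.}
For the upper bound we use the exponential embedding of Pach and Tardos (2013). Let $r_1(x),\ldots,r_{2d}(x)$ be the integer ranks of $\pm x_1,\ldots,\pm x_d$ within the point set. A box trace has the form
\[
\{r_l\le c_l\text{ for all }l\}=\Big\{\sum_l(2d+1)^{r_l-c_l}\le2d\Big\}.
\]
This is a half-space trace in $\R^{2d}$, so (F4) gives $\kappa\le d$.

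For the converse, place $\lfloor N/d\rfloor$ points on each segment $\{te_j-(1-t)e_{j+1}:0<t<1\}$, with indices taken modulo $d$. The box $\prod_j[-(1-t_{j-1}),t_j]$ meets segment $j$ only at parameter $t_j$. This gives $\lfloor N/d\rfloor^d$ traces of size $d$.

\paragraph{Bands and rings.}
Among generic points, any $d$ lie on a hyperplane containing no others, and any $d+1$ lie on a sphere containing no others. Hence $\kappa\ge d$ for bands and $\kappa\ge d+1$ for rings. Rings lift to bands in $\R^{d+1}$. It therefore suffices to show that $\kappa\le D$ for bands in $\R^D$.

Enlarge the bands slightly. Then perturb bands and points, keeping all traces, so that the points are generic and each normal has nonzero last coordinate. Associate with $x=(x',x_D)$ the hyperplane $\{(u,c):c=x_D+\ip{u}{x'}\}$. The resulting arrangement in $\R^D$ is simple. A band trace is the set of hyperplanes separating two points $(u,c_1)$ and $(u,c_2)$, so it is determined by a pair of cells.

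For $N\ge D$, every cell has a vertex, and each vertex belongs to $2^D$ cells. It is thus enough to count pairs of vertices strictly separated by at most $k$ hyperplanes.

Retain each hyperplane independently with probability $1/2$. With probability at least $2^{-2D-k}$, the hyperplanes defining a given pair are retained and those strictly separating it are dropped. The two vertices then belong to a common cell of the retained arrangement. By (F5), the number of pairs is $O(2^{2D+k}N^D\log^{\lfloor D/2\rfloor-1}N)$. Hence $\kappa\le D$. \qed

\end{document}
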